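# Undecidability of Finite-Order Controller Synthesis from Input-Output Data with Amplitude-Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every entry of a finite input-output record carries an error of known maximal amplitude. We ask whether one finite-order linear time-invariant controller stabilizes all stabilizable plants that explain the record. We prove that this question is undecidable for multi-input multi-output plants. This holds for suitable fixed dimensions and record length, with observability index one, and at arbitrarily large signal-to-noise ratio. Without prior knowledge of stabilizability, placing all closed-loop eigenvalues in a given closed disk is also undecidable. On the positive side, for sufficiently exciting data and plants with equal observability indices, an algorithm exists once any slack in the noise bound is allowed.

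*Keywords:* data-based control, errors in variables, robust control, dynamic controller, undecidability

## 1 Introduction

Noisy data do not single out a plant. A controller designed from them comes with a guarantee only if it stabilizes every plant that could have produced them. Data for which such a controller exists are called *informative* [2], and characterizing them is a central aim of direct data-driven control.

Li, Bisoffi, De Persis and Monshizadeh [1] study multi-input multi-output (MIMO) plants with noise on both inputs and outputs, and design a dynamic controller through a linear matrix inequality (LMI). When the prior knowledge is a bound on each noise sample, as in their examples, the design involves three relaxations. The bound is converted into an energy bound, the Hankel structure of the noise is dropped, and the controller must have a fixed order and a common quadratic Lyapunov function. An infeasible LMI is therefore inconclusive. One would like a necessary and sufficient test, whatever its cost. We show that, for stabilizable plants and finite-order linear time-invariant (LTI) controllers, there is none.

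*Related works:*

Exact conditions for quadratic certificates are known when the noise is an unstructured matrix subject to a quadratic bound. This covers process noise [3, 4] and measurement noise [1, 5, 6]. For Hankel-structured or entrywise bounded noise, [6] gives sufficient conditions. The sum-of-squares methods in [7, 8] retain the entrywise bounds, but fix the controller structure and the type of certificate. Prior knowledge of stabilizability is studied in [9].

Many robust control problems are NP-hard [10, 11], but those with a fixed controller order are decidable by quantifier elimination. For unrestricted order, Blondel and Gevers [12] proved that simultaneous stabilization of three plants is "rationally undecidable". This excludes semialgebraic criteria, but not algorithms. Undecidability in the sense of Turing is known for switched systems [13] and for reachability under nonconvex input constraints [14]. We know of no earlier result of this kind for the stabilization of LTI plants by LTI controllers.

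*Contribution and proposed approach:*

All results concern finite-order LTI controllers and, where data are involved, entrywise noise bounds.

- Informativity for stabilization of the stabilizable consistent plants is equivalent to the halting problem (Theorem 1). The required controller order has no computable bound.
- Robust stabilization of the relative interior of a polytope of plants is undecidable (Corollary 2).
- Without the stabilizability prior, it is undecidable whether a closed-loop spectral radius of at most $\rho$ can be guaranteed (Theorem 2).
- Under the excitation condition of [1], for plants whose order is the number of outputs times the observability index, any slack in the noise bound restores decidability (Theorem 3).

The proof of undecidability has three steps. First, we encode integers as initial values of rational transfer functions that satisfy a cubic equation. This device is due to Denef [15]. Second, we build a polytope of plants whose stabilization forces prescribed polynomial identities among closed-loop transfer functions. This uses the equality case of the Schwarz lemma, in the tradition of Tannenbaum's work on gain margins [16]. Third, we construct a single noisy record whose consistent plants are exactly this polytope.

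*Outline:*

Section 2 collects preliminaries and Section 3 states the problem. Section 4 contains the results, and Section 5 an example. The lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

The variable $z$ is the unit *delay*, and $\mathbb D$ is the open unit disk. The ring of causal transfer functions, that is, real rational functions without a pole at $z=0$, is $\mathcal O$. The spectral radius is $\operatorname{sr}(\cdot)$, and $e_i$ is a unit coordinate vector. Inequalities between vectors are entrywise.

### 2.2 The closed loop and its properties

Consider an observable plant with $m\ge1$ inputs, $p$ outputs, observability index $\ell$ and order $n=p\ell$. Up to state coordinates, it is determined by the matrix $Z=[A_1\ \cdots\ A_\ell\ B_1\ \cdots\ B_\ell]$ in
$$
y(k)=\sum_{i=1}^{\ell}\big(A_iy(k-i)+B_iu(k-i)\big), \tag{1}
$$
and every $Z$ occurs. We identify the plant with $Z$, and also with
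$$
R(z):=\Big[\,I-\sum_iA_iz^i\quad -\sum_iB_iz^i\,\Big].
$$
For $\ell=1$, the plant is $x^+=Ax+Bu$, $y=x$, with $Z=[A\ B]$.

A *controller* is a real system
$$
\chi^+=A_c\chi+B_cy,\qquad u=C_c\chi+D_cy \tag{2}
$$
of any finite order $n_c$. Let $K(z)$ be its transfer matrix, and let $\mathcal K:=\begin{bmatrix}I\\K\end{bmatrix}$. The closed-loop state matrix satisfies
$$
\det(I-zA_{\rm cl})=\det(I-zA_c)\det(R\mathcal K). \tag{3}
$$
The controller *stabilizes* the plant if $\operatorname{sr}(A_{\rm cl})<1$. The transfer matrix from an additive disturbance in (1) to $(y,u)$ is
$$
Q:=\mathcal K(R\mathcal K)^{-1},
$$
and its poles are among the zeros of (3).

The next lemma says that robustness to one real coefficient bounds an entry of $Q$, and that maximal robustness determines it.

**Lemma 1.** *Let $\rho,\epsilon>0$, and fix a plant $R$, a controller and indices $i,j$. Suppose that $\operatorname{sr}(A_{\rm cl})\le\rho$ for all plants $R-tz\,e_ie_j^\top$ with $t\in[-\epsilon,\epsilon]$. Then the matrix $Q$ of $R$ is holomorphic for $|z|<1/\rho$, where*
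$$
|Q_{ji}(z)|\le\frac{2\rho/\epsilon}{1-\rho^2|z|^2}.
$$
*If moreover $Q_{ji}(0)=2\rho/\epsilon$, then $Q_{ji}(z)=(2\rho/\epsilon)/(1+\rho^2z^2)$.*

*Proof.* See Appendix A. ∎

### 2.3 Results from logic and arithmetic

**Proposition 1** (Davis, Putnam, Robinson, Matiyasevich [18]). *For each recursively enumerable $S\subseteq\mathbb N$, there is $F\in\mathbb Z[\nu,k_1,\dots,k_r]$ such that a natural number $\nu$ belongs to $S$ if and only if $F(\nu,\cdot)$ has a zero in $\mathbb Z^r$.*

**Proposition 2** (Tarski [19]). *The truth of first-order sentences over $\mathbb R$, built from polynomial inequalities with rational coefficients, is decidable.*

**Proposition 3** ([20, Ch. III and App. C.11]). *Consider a complex elliptic curve whose $j$-invariant is not an algebraic integer. Every nonconstant rational map of the curve to itself has the form $P\mapsto[k]P+P_0$ with $k\in\mathbb Z\setminus\{0\}$. Such a map is unramified, has degree $k^2$, and multiplies the invariant differential by $k$.*

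## 3 Problem formulation

As in [1], an experiment provides
$$
u^{\rm m}(k)=u(k)+d^u(k),\qquad y^{\rm m}(k)=y(k)+d^y(k),\qquad k=0,\dots,T.
$$
Every entry of $d^u(k)$ and $d^y(k)$ lies in $[-\bar d,\bar d]$, where $\bar d>0$ is known.

**Assumption 1.** The plant is observable and stabilizable, its observability index $\ell$ is known, and its order is $p\ell$.

The set of plants consistent with the data is
$$
\Sigma(\bar d):=\big\{Z:\ (u^{\rm m}-d^u,\,y^{\rm m}-d^y)\text{ satisfies (1) for }k=\ell,\dots,T,\text{ for some admissible }d^u,d^y\big\}.
$$
Let $\Psi_0$ be the matrix whose columns stack $y^{\rm m}(k-i)$ and $u^{\rm m}(k-i)$, $i=1,\dots,\ell$, for $k=\ell,\dots,T$. We impose the excitation condition of [1, Assumption 2], with the energy bound obtained as in [1, Remark 2].

**Assumption 2.** $\Psi_0\Psi_0^\top\succ\Theta_{22}:=(T-\ell+1)\big((\ell+1)p+\ell m\big)\bar d^{\,2}I$.

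Under Assumption 2, subtracting any admissible noise from $\Psi_0$ leaves a matrix of full row rank. A consistent $Z$ therefore depends continuously on its noise sequence, and $\Sigma(\bar d)$ is compact.

The data are *informative at level $\bar d$* if some controller (2) stabilizes every stabilizable plant in $\Sigma(\bar d)$.

**Problem 1.** Given $\ell$, rational data and a rational $\bar d$ that satisfy Assumption 2, decide whether the data are informative at level $\bar d$.

## 4 Results

### 4.1 From Diophantine equations to transfer functions

Consider the equation
$$
(1+z+z^2)\,V^2W=U\,(W^2+zUW+z^2U^2),\qquad W(0)=1. \tag{4}
$$
The next lemma adapts Denef's construction [15] to causal transfer functions.

**Lemma 2.** *If $U,V,W\in\mathcal O$ satisfy (4), then $V(0)$ is an integer and $V(0)^2\le\deg(zU/W)$. Conversely, each integer equals $V(0)$ for some polynomial solution of (4).*

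*Proof.* See Appendix B. ∎

A feedback loop will enforce equations of the bilinear form
$$
\alpha_q+\beta_qz+\sum_{j=1}^{J}\big(f_{qj}+g_{qj}\,s_{\iota(j)}\big)\,\xi_j=0,\qquad q=1,\dots,E. \tag{5}
$$
Here $\alpha_q,\beta_q,f_{qj},g_{qj}$ are nonnegative rationals, and $\iota$ maps $\{1,\dots,J\}$ to $\{3,\dots,n-1\}$ for some $n\ge4$. A *causal solution* consists of $\xi_1,\dots,\xi_J\in\mathcal O$ and $s_3,\dots,s_{n-1}\in z\mathcal O$. It is a *polynomial solution* if all of these are polynomials.

**Lemma 3.** *Let $F\in\mathbb Z[\nu,k_1,\dots,k_r]$. For each rational $\nu\ge0$, one can compute a system (5), with $n,J,E$ independent of $\nu$, such that:*

*(i) if $F(\nu,\cdot)$ has an integer zero, then (5) has a polynomial solution;*

*(ii) if (5) has a causal solution, then $F(\nu,\cdot)$ has an integer zero.*

*Proof.* See Appendix C. ∎

### 4.2 From transfer functions to a polytope of plants

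For $\mu>0$, consider the plant with measured states $x_0,\dots,x_{n-1}$ and inputs $u_0,\dots,u_J,v_1,v_3,\dots,v_{n-1}$ given by
$$
\begin{aligned}
x_0^+&=x_0+\mu b_0u_0,\\
x_1^+&=a_1x_1+a_2x_2+x_0+\sum_{i\ge3}x_i+\frac{v_1}{\mu}+\mu\sum_{j\ge1}c_ju_j,\\
x_2^+&=x_1,\\
x_i^+&=v_i+\mu\sum_{j:\,\iota(j)=i}b_ju_j,\qquad i=3,\dots,n-1.
\end{aligned} \tag{6}
$$
Write $\pi=(a_1,a_2,b_0,\dots,b_J,c_1,\dots,c_J)$, and let $Z(\pi)=[A\ B]$ be the matrix of (6). Given a system (5), we take
$$
\begin{gathered}
a_1=2+t+\sum_q\lambda_q\alpha_q,\qquad a_2=\theta+\sum_q\lambda_q\beta_q,\qquad b_0=\theta,\\
b_j=\sum_q\lambda_qg_{qj},\qquad c_j=\sum_q\lambda_qf_{qj}\qquad(j\ge1),
\end{gathered} \tag{7}
$$
where the parameters range over
$$
0\le\theta\le1,\qquad|t|\le2(1-\theta),\qquad\lambda\in[0,1]^E. \tag{8}
$$
The resulting vectors $\pi$ form a rational polytope in the nonnegative orthant.

At $\theta=0$, the interval for $t$ has the critical length of Lemma 1. One closed-loop transfer function must then be independent of $\lambda$, and its derivative with respect to $\lambda_q$ yields equation $q$ of (5).

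**Lemma 4.** *For every $\mu>0$, the plants (6)–(8) have the following properties.*

*(i) They are reachable if $\theta>0$, and not stabilizable if $\theta=0$.*

*(ii) If (5) has a polynomial solution, one controller stabilizes all of them with $\theta>0$.*

*(iii) If one controller achieves $\operatorname{sr}(A_{\rm cl})\le1$ for all of them with $\theta=0$, then (5) has a causal solution.*

*Proof.* See Appendix D. ∎

### 4.3 From the polytope to a noisy record

**Lemma 5.** *Let $\Pi$ be a nonempty polytope of nonnegative vectors $\pi$, given by rational linear inequalities, and let $\sigma\ge1$ be rational. One can compute rational $\mu,\bar d>0$ and a rational data record such that, with $\ell=1$,*
$$
\Sigma(\bar d)=\{Z(\pi):\pi\in\Pi\}\qquad\text{and}\qquad\Psi_0\Psi_0^\top\succ\sigma\,\Theta_{22}.
$$
*The length $T$ depends only on $n$, $J$ and the number of inequalities.*

*Proof.* See Appendix E. ∎

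### 4.4 Undecidability and its implications

**Theorem 1.** *Let $S\subseteq\mathbb N$ be recursively enumerable. There are integers $m,p,T$ and an algorithm that, given $\nu\in\mathbb N$ and a rational $\sigma\ge1$, computes an instance of Problem 1 with these dimensions and with $\ell=1$, such that:*

*(i) $\Psi_0\Psi_0^\top\succ\sigma\,\Theta_{22}$;*

*(ii) $\Sigma(\bar d)$ is a nonempty polytope, whose stabilizable members are reachable and dense in it;*

*(iii) the data are informative at level $\bar d$ if and only if $\nu\in S$.*

*Problem 1 is many-one equivalent to the halting problem. It is undecidable already for $\ell=1$ and suitable fixed $m,p,T$.*

*Proof.* Take $F$ from Proposition 1 and the system (5) from Lemma 3. Let $\Pi$ be given by (7)–(8). It is the convex hull of at most $3\cdot2^E$ points in a space of fixed dimension, so it can be described by a number of inequalities independent of $\nu$. Lemma 5 provides the data and (i), and Lemma 4(i) gives (ii).

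If $\nu\in S$, Lemmas 3(i) and 4(ii) show that the data are informative. Conversely, suppose that a controller stabilizes all plants with $\theta>0$. By continuity, it achieves $\operatorname{sr}(A_{\rm cl})\le1$ for all plants with $\theta=0$. Lemmas 4(iii) and 3(ii) then give $\nu\in S$. This proves (iii).

For each fixed order $n_c$, the existence of a suitable controller is a first-order sentence over $\mathbb R$. By Proposition 2, the informative instances are recursively enumerable. Choosing the halting set for $S$ completes the proof. ∎

By (ii), the theorem also holds if the plant is known to be minimal rather than stabilizable.

**Corollary 1.** *No algorithm converts each instance of Problem 1 into an equivalent finite system of linear or polynomial matrix inequalities with rational coefficients. No computable function of the instance bounds the least order of a suitable controller over all informative instances.*

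*Proof.* Either one would decide Problem 1, by Proposition 2. ∎

The construction also has a model-based consequence.

**Corollary 2.** *Given finitely many rational pairs $(A^{(i)},B^{(i)})$, it is undecidable whether one controller (2), with $y=x$, stabilizes all plants $\sum_i\tau_i(A^{(i)},B^{(i)})$ with $\tau_i>0$ and $\sum_i\tau_i=1$.*

*Proof.* Take the plants (6)–(7), with $\mu=1$, at the vertices of (8). Their strictly positive convex combinations have $\theta>0$ and are dense in the polytope. The proof of Theorem 1(iii) applies. ∎

For a prescribed decay rate, no stabilizability prior is needed.

**Theorem 2.** *Fix a rational $\rho\in(0,1]$. For rational data and $\bar d$ satisfying Assumption 2, it is undecidable whether some controller (2) achieves $\operatorname{sr}(A_{\rm cl})\le\rho$ for all plants in $\Sigma(\bar d)$. This holds for $\ell=1$ and suitable fixed $m,p,T$, even when $\Sigma(\bar d)$ is a compact polytope of minimal plants.*

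*Proof.* In (7), put $\theta=0$ but $b_0=1$, and let $|t|\le2\rho$ and $\lambda\in[0,1]^E$. All these plants are reachable, and Lemma 5 applies to them.

Given a polynomial solution of (5), use the controller (D.1) with $-x_2$ replaced by $-\rho^2x_2$. The computation in Appendix D gives $\det(I-zA_{\rm cl})=1-tz+\rho^2z^2$, so $\operatorname{sr}(A_{\rm cl})=\rho$.

Conversely, suppose that a controller achieves $\operatorname{sr}(A_{\rm cl})\le\rho$ throughout. Lemma 1 with $\epsilon=2\rho$ gives (D.2) with right-hand side $1/(1+\rho^2z^2)$. The rest of Appendix D then yields a causal solution. Conclude by Lemma 3 and Proposition 1. ∎

**Remark 1.** Smooth nonlinear controllers do not change Problem 1. If a finite-dimensional time-invariant $C^1$ controller makes the origin locally exponentially stable for a set of plants, then its linearization stabilizes them all. The results make no claim about time-varying, switching or infinite-dimensional controllers.

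### 4.5 Extension to a noise bound with slack

The instances above have no robustness margin, and the next result shows that this cannot be avoided. The joint spectral radius behaves similarly: it can be approximated, although its comparison with one is undecidable [13]. The proof truncates a closed-loop response, as in system level synthesis [17].

**Theorem 3.** *There is an algorithm that, given an instance of Problem 1 and a rational $\bar d'>\bar d$, either returns a controller that stabilizes every plant in $\Sigma(\bar d)$, or correctly reports that the data are not informative at level $\bar d'$.*

*Proof.* Write $\Sigma=\Sigma(\bar d)$. We may assume that this compact set is nonempty. There are positive rationals $\epsilon$, $L$ and $r<1$ such that, for all $R\in\Sigma$:

- every plant whose coefficients are entrywise within $3\epsilon$ of those of $R$ lies in $\Sigma(\bar d')$;
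- the coefficients of $R(z/r^2)$ are within $\epsilon$ of those of $R(z)$;
- $\|R(z)\|\le L$ for $|z|\le1$.

For the first item, keep the true inputs and the first $\ell$ true outputs, and use continuity of the solution of (1) on a finite horizon. Such numbers can be found by a search using Proposition 2. Put $H=2(m+p)/(\epsilon(1-r^2))$, and choose $N\ge1$ with $L^2H^2r^{N+1}<1-r$.

We claim that, if the data are informative at level $\bar d'$, then a controller of order $pN$ stabilizes all of $\Sigma$. Let $\mathcal K$ belong to a controller that works at level $\bar d'$. Reachable plants are generic, so by continuity $\operatorname{sr}(A_{\rm cl})\le1$ for all plants within $2\epsilon$ of $\Sigma$. Apply Lemma 1, with $\rho=1$ and all $i,j$, to $R(z/r^2)$, and substitute $r^2z$ for $z$. It follows that, for every $R\in\Sigma$,
$$
Q_R(z):=\mathcal K(r^2z)\big(R(z)\mathcal K(r^2z)\big)^{-1}
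$$
is holomorphic with norm at most $H$ on $|z|\le1/r$.

Fix $R_0\in\Sigma$, and let $\hat Q$ be the Taylor polynomial of $Q_{R_0}$ of degree $N$. Since $R_0Q_RRQ_{R_0}=I$, the Cauchy estimates give
$$
\|R_0Q_RR\hat Q-I\|\le\frac{L^2H^2r^{N+1}}{1-r}<1\qquad(|z|\le1,\ R\in\Sigma).
$$
Hence $\det(R\hat Q)$ has no zero in the closed unit disk.

Let $\hat Q_y$ and $\hat Q_u$ be the two row blocks of $\hat Q$. As $\hat Q_y(0)=I$, the equations $y=\hat Q_y\omega$ and $u=\hat Q_u\omega$ define a controller whose state holds the last $N$ values of $\omega$. For this controller, (3) equals $\det(R\hat Q)$, which proves the claim.

The algorithm uses Proposition 2 to decide whether a controller of order $pN$ stabilizes all of $\Sigma$. If so, these controllers form an open set, and a search finds a rational one. If not, the claim shows that the data are not informative at level $\bar d'$. ∎

## 5 Example

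Take $F(\nu,k)=k-\nu$ with rational $\nu\ge0$. Lemmas 3–5 produce records of fixed size that are informative exactly when $\nu$ is an integer.

For $\nu=1$, the controller (D.1) is built from $U=V=W=1$. For $\nu=2$, it is built from
$$
U=4(1+z+z^2)(1-z^2),\qquad V=2(1+2z+6z^2+2z^3+z^4),\qquad W=(1-z^2)^3.
$$
For $\nu=3/2$, no controller of any finite order exists.

The required order also grows with $\nu$. The entries of $Qe_1$ are polynomials of degree less than $n+n_c$ divided by $\det(I-zA_{\rm cl})$. In Appendix D, $U/W$ arises as a ratio of two of them, so $\deg(zU/W)\le n+n_c$. Lemma 2 gives $n_c\ge\nu^2-n$, although the plant order $n$ and the record length are fixed.

## 6 Conclusion

Under entrywise bounded input and output noise, no algorithm decides whether a finite-order LTI controller stabilizes all stabilizable MIMO plants consistent with a record. Every sound design procedure that always terminates must therefore miss some informative data. Under Assumptions 1 and 2, the loss can be confined to an arbitrarily small change of the noise bound.

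The proof does not cover single-input single-output plants, energy bounds on Hankel-structured noise, or plain stabilization of the whole compact set $\Sigma(\bar d)$ without the stabilizability prior. We leave decidability in these cases open.

## Appendix A. Proof of Lemma 1

The case $t=0$ shows that $Q$ is holomorphic for $|z|<1/\rho$. The perturbation multiplies (3) by $1-tzQ_{ji}(z)$, so this factor has no zero in that disk for $|t|\le\epsilon$. Hence
$$
h(w):=\frac{\epsilon w}{2\rho}\,Q_{ji}(w/\rho)
$$
is holomorphic on $\mathbb D$, vanishes at $0$, and omits the rays $(-\infty,-\tfrac12]$ and $[\tfrac12,\infty)$.

The map $w\mapsto w/(1+w^2)$ sends $\mathbb D$ conformally onto the complement of these rays. Thus $h=\varphi/(1+\varphi^2)$ for a holomorphic $\varphi:\mathbb D\to\mathbb D$ with $\varphi(0)=0$. The Schwarz lemma gives $|\varphi(w)|\le|w|$, so $|h(w)|\le|w|/(1-|w|^2)$. This is the stated bound. If $Q_{ji}(0)=2\rho/\epsilon$, then $\varphi'(0)=1$, and the equality case gives $\varphi(w)=w$. ∎

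## Appendix B. Proof of Lemma 2

The elliptic curve $w^2=z^3+z^2+z$ has $j$-invariant $2048/3$, so Proposition 3 applies. Its invariant differential is $dz/w$. With $X=zU/W$ and $Y=V/W$, the cubic equation in (4) reads
$$
(z^3+z^2+z)\,Y^2=X^3+X^2+X. \tag{B.1}
$$

Suppose that (4) holds. If $X$ is constant, then $X=X(0)=0$ and $V=0$. Otherwise, $(z,w)\mapsto(X(z),wY(z))$ is a nonconstant rational map of the curve to itself, of degree $\deg X$. Proposition 3 gives an integer $k$ with $\deg X=k^2$ and $X'=kY$.

At $z=0$, the last identity reads $U(0)=kV(0)$, while (4) gives $U(0)=V(0)^2$. Therefore $V(0)\in\{0,k\}$, which proves the first statement.

For the converse, the integer $0$ is obtained from $U=V=0$ and $W=1$. Let $k\ne0$. The point $P_0=(0,0)$ has order two, so the map $P\mapsto[k](P-P_0)+P_0$ fixes $P_0$ and commutes with $(z,w)\mapsto(z,-w)$. It therefore has the form $(X(z),wY(z))$, where $X,Y\in\mathbb Q(z)$ satisfy (B.1), $X(0)=0$ and $X'=kY$.

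The map is unramified, so $X$ has a simple zero at $0$. Thus $X/z$ and $Y$ lie in $\mathcal O$, and $Y(0)\ne0$. Write them as $U/W$ and $V/W$ with polynomials $U,V,W$ and $W(0)=1$. Then (4) holds, and $V(0)=k$ by the computation above. ∎

## Appendix C. Proof of Lemma 3

For $i=1,\dots,r$, impose the cubic equation in (4) on unknowns $U_i,V_i,W_i$. With further unknowns $\tilde W_i$ and $V_0$, add
$$
W_i=1+z\tilde W_i,\qquad F(\nu,V_1,\dots,V_r)=zV_0.
$$
By Lemma 2, a solution in $\mathcal O$ gives the integer zero $(V_1(0),\dots,V_r(0))$ of $F(\nu,\cdot)$. Conversely, an integer zero gives a solution in polynomials. We bring this system to the form (5) in three steps. Each step keeps the old unknowns and preserves both kinds of solvability.

*Step 1.* Name all intermediate results, so that each equation has one of the forms
$$
\xi=1,\qquad\xi=\nu,\qquad\xi=z,\qquad\xi+\xi'=\xi'',\qquad\xi\xi'=\xi''.
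$$
Let $\xi_1$ be an unknown that equals $1$.

*Step 2.* Introduce $s_3$ with $s_3\xi_1=z$. Replace each equation $\xi\xi'=\xi''$ by
$$
s\,\xi_1=s_3\,\xi,\qquad s\,\xi'=s_3\,\xi'',
$$
with a new unknown $s$. These two equations say that $s=z\xi$ and $\xi\xi'=\xi''$.

*Step 3.* Move all terms of each equation to one side, so that the term $1$, $\nu$ or $z$, if present, has a plus sign. In every other term, replace the factor $\pm\xi_j$ by a new unknown. Tie this unknown to $\xi_j$ by one or two equations of the form $\xi+\xi'=0$.

All coefficients are now nonnegative, and no $\xi_j$ is multiplied by two different $s_i$. This defines $\iota$, with $\iota(j)=3$ when $\xi_j$ is never multiplied. The number $\nu$ enters only as a coefficient $\alpha_q$. ∎

## Appendix D. Proof of Lemma 4

Coordinates are indexed like the states, starting from $0$.

(i) If $\theta=0$, then $x_0^+=x_0$ for every input. If $\theta>0$, the image of $B$ contains all $e_i$ with $i\ne2$, and $Ae_1$ has a nonzero component along $e_2$.

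(ii) Given a polynomial solution, take the finite impulse response controller
$$
\begin{gathered}
\mu u_0=-x_0,\qquad\mu u_j=\xi_j(z)\,x_1\quad(j\ge1),\qquad v_i=0\quad(i\ge3),\\
\frac{v_1}{\mu}=-2x_1-x_2-x_0+\sum_{i\ge3}\Big(\frac{s_i(z)}{z}-1\Big)x_i,
\end{gathered} \tag{D.1}
$$
realized with a nilpotent $A_c$. In $R\mathcal K=I-z(A+BK)$, the coordinate $x_0$ decouples and contributes the factor $1-(1-\theta)z$. The rows of $x_2$ and of $x_i$, $i\ge3$, are
$$
x_2-zx_1\qquad\text{and}\qquad x_i-z\sum_{j:\,\iota(j)=i}b_j\xi_j\,x_1.
$$
Eliminating these coordinates leaves the Schur complement
$$
1-z\Big[a_1-2+(a_2-1)z+\sum_{j\ge1}\big(c_j+b_js_{\iota(j)}\big)\xi_j\Big].
$$
By (7), the coefficient of $\lambda_q$ in the bracket is the left-hand side of (5), which is zero. Hence
$$
\det(I-zA_{\rm cl})=\big(1-(1-\theta)z\big)\big(1-tz+(1-\theta)z^2\big).
$$
For $\theta>0$, we have $0\le1-\theta<1$ and $|t|<2-\theta$. Neither factor then vanishes in the closed unit disk.

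(iii) Let $M_\lambda$ be the matrix $R\mathcal K$ at $\theta=t=0$. Then $M_\lambda(0)=I$, and $M_\lambda^{-1}$ is the upper block of $Q$. Changing $t$ subtracts $tz\,e_1e_1^\top$ from $R$. Lemma 1 with $\rho=1$ and $\epsilon=2$ gives
$$
e_1^\top M_\lambda^{-1}e_1=\frac1{1+z^2}\qquad\text{for all }\lambda\in[0,1]^E. \tag{D.2}
$$
Write $M_\lambda=M_0-z\sum_q\lambda_qZ_q\mathcal K$, where $Z_q=\partial Z/\partial\lambda_q$. For small $|z|$, take the one-sided derivative of (D.2) with respect to $\lambda_q$ at $\lambda=0$. This gives the identity of rational functions
$$
\eta^\top Z_q\,\zeta=0,\qquad\eta^\top:=(1+z^2)\,e_1^\top M_0^{-1},\qquad\zeta:=(1+z^2)\,\mathcal KM_0^{-1}e_1. \tag{D.3}
$$

Since $M_0(0)=I$, all entries of $\eta$ and $\zeta$ lie in $\mathcal O$, and $\eta_i\in z\mathcal O$ for $i\ne1$. By (D.2), $\eta_1=\zeta_{x_1}=1$. The row of $x_2$ in $M_0M_0^{-1}e_1=e_1$ gives $\zeta_{x_2}=z$. With $s_i:=\eta_i$ and $\xi_j:=\mu\zeta_{u_j}$, identity (D.3) is exactly equation $q$ of (5). ∎

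## Appendix E. Proof of Lemma 5

Let $w$ stack all $n+m$ states and inputs, and let $e_s$ be the unit vector at the position of the signal $s$. We use two ways of recording a sample.

- To *cap* it at a level $c$ is to record $c-\bar d$. The true value then lies in $[c-2\bar d,c]$.
- To *floor* it at $c$ is to record $c+\bar d$. The true value then lies in $[c,c+2\bar d]$.

The record consists of tests that start at times $0,4,8,\dots$ We take $\mu\le1$ and $4(n+m)\bar d<1$.

*One-step tests.* For a vector $\gamma$, let $\underline c(\gamma)$ and $\overline c(\gamma)$ be the entrywise minimum and maximum of $Z(\pi)\gamma$ over $\Pi$. The *lower test* for $\gamma$ caps $w(k)$ at $\gamma$ and floors $x(k+1)$ at $\underline c(\gamma)$. The *upper test* floors $w(k)$ at $\gamma$ and caps $x(k+1)$ at $\overline c(\gamma)$.

We include both tests for $\gamma=e_{x_0}$, and for $\gamma=e_{x_0}+e_s$ with each $s\ne x_0$. There is one exception: the upper test for $s=v_1$ uses $\gamma=e_{x_0}+\mu e_{v_1}$. The lower test for $s=v_1$ ends the record.

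*Two-step tests.* Write an inequality of $\Pi$ as
$$
h(\pi):=h_1a_1+h_2a_2+\sum_{j\ge0}h'_jb_j+\sum_{j\ge1}h''_jc_j\ \ge\ h_0.
$$
Its test is as follows.

- At time $k$, cap $x_0$ at $1$, each $v_i$ with $i\ge3$ at $0$, and each $u_j$ at $h'_j$.
- At time $k+1$, cap $x_1$ at $\mu h_1$, $x_2$ at $\mu h_2$, $v_1$ at $0$, and each $u_j$ with $j\ge1$ at $h''_j$.
- At time $k+2$, floor $x_1$ at $1+\mu h_0$.

The remaining samples are specified in Step 2.

*Step 1: every consistent plant lies in the polytope.* Let $Z\in\Sigma(\bar d)$. Let $\delta$ be the largest modulus of a negative entry of $Z$, with $\delta=0$ if there is none. The lower and upper tests give, respectively,
$$
Z\gamma\ge\underline c(\gamma)-2(n+m)\bar d\,\delta,\qquad Z\gamma\le\overline c(\gamma)+2(n+m)\bar d\,\delta. \tag{E.1}
$$
Each $Z(\pi)$ is nonnegative, and its column for $x_0$ does not depend on $\pi$. Use the lower bound for $e_{x_0}$, and subtract the upper bound for $e_{x_0}$ from the lower bound for each $e_{x_0}+e_s$. This shows that every entry of $Z$ is at least $-4(n+m)\bar d\,\delta$. Hence $\delta\le4(n+m)\bar d\,\delta$, and so $\delta=0$.

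Now (E.1) places each entry of $Z$ between the minimum and maximum of the same entry of $Z(\pi)$. Each coordinate of $\pi$ occupies a single entry of $Z(\pi)$, so $Z=Z(\pi')$ for some $\pi'\ge0$.

Since all coefficients are nonnegative, the caps at time $k$ of a two-step test give
$$
x_0(k+1)+\sum_{i\ge3}x_i(k+1)\le1+\mu\sum_{j\ge0}h'_jb_j,
$$
where the $b_j$ are those of $\pi'$. With the caps at time $k+1$ and the final floor, we obtain
$$
1+\mu h_0\le x_1(k+2)\le1+\mu h(\pi').
$$
Thus $\pi'\in\Pi$.

*Step 2: every plant in the polytope is consistent.* We prescribe the initial state and the true sequences $x_1$, $u_j$ and $v_i$, $i\ge3$, independently of $\pi$:

- Wherever one of them is capped or floored, it equals that level.
- In a two-step test starting at $k$, we set $x_1(k)=\mu h_2$.
- Before a one-step test starting at $k>0$, we set $x_1(k-1)$ and $v_i(k-1)$ to the levels of $x_2(k)$ and $x_i(k)$.
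- Before any test starting at $k>0$, we let $u_0(k-1)$ cancel the sum of the earlier values of $u_0$, so that $x_0(k)=1$.
- All other prescribed values, and $v_1(T)$, are zero.

These rules do not conflict, because no test involves the sample just before the next one starts.

For $\pi\in\Pi$, the second equation of (6) determines $v_1$, and the other equations determine the remaining states. In a one-step test, all entries of $w(k)$ except $v_1$ equal those of $\gamma$. Let $\hat c$ be $\underline c(\gamma)$ or $\overline c(\gamma)$, as appropriate. Then
$$
v_1(k)=\gamma_{v_1}+\mu\big(\hat c-Z(\pi)\gamma\big)_1,\qquad x_i(k+1)=\big(Z(\pi)\gamma\big)_i\quad(i\ne1).
$$
In a two-step test, all capped or floored samples equal their levels, except
$$
v_1(k+1)=\mu^2\big(h_0-h(\pi)\big)\le0.
$$
So every true value lies on the correct side of its cap or floor.

Apart from $x_1(T)$, all prescribed values are bounded independently of $\mu$ and $\bar d$. The sample $x_1(T)$ is never multiplied by an uncertain coefficient. By (6), there is therefore a computable $C$, independent of $\mu$ and $\bar d$, with two properties. Each true sample varies by at most $C\mu$ over $\Pi$, and each capped or floored sample lies within $C\mu$ of its level.

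Record every sample that is neither capped nor floored at its true value for one fixed rational $\pi\in\Pi$. If $C\mu\le\bar d$, then every $Z(\pi)$ is consistent with the record.

*Step 3: excitation.* The lower tests contribute $n+m$ columns to $\Psi_0$. These columns do not depend on $\mu$, and they lie entrywise within $\bar d$ of the basis $e_{x_0}$, $e_{x_0}+e_s$. Hence the smallest eigenvalue of $\Psi_0\Psi_0^\top$ stays bounded away from zero as $\bar d\to0$, while $\Theta_{22}\to0$.

Choose $\bar d$ so small that $\Psi_0\Psi_0^\top\succ\sigma\Theta_{22}$ for every $\mu$, and then choose $\mu\le\min\{1,\bar d/C\}$. ∎
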